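# The Nearly Quadratic Worst-Case Cost of Stable Variable Selection for High-Dimensional Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many penalized methods aim to keep the selected variables stable when predictors are strongly correlated. We determine, up to a logarithmic factor, how much stability is attainable on the worst design. In a Gaussian linear model with $p$ predictors and $q\ge2$ nonzero coefficients, a selection rule is run twice, and a share $t^2$ of the noise variance is redrawn between the runs. For rules with prediction risk $\sigma^2R/n$, the minimax expected number of variables that change is of order $q\min\{1,\,tq\log p/\sqrt R\}$, up to a factor $\log^3M$. Here $M$ bounds $R$, $1/t$ and the expected model size, and we assume $R\ge36q\log p$, $\log p\ge C\log^2M$ and $n\ge M^C$. The lower bound covers discontinuous and randomized rules, allows models much larger than the true one, and persists when models are compared through their column spaces. In this regime, reproducing all but a small multiple of $q$ selected variables on a fresh response needs $R\approx(q\log p)^2$, whereas $R\asymp q\log p$ suffices for orthogonal predictors. A randomly perturbed best subset rule, with its seed shared by both runs, attains the upper bound on every design.

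## 1 Introduction

We work with the linear model

$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ is an $n\times p$ design and $\beta^*$ has at most $q$ nonzero entries. For $q\le\sqrt p$ and large enough $n$, the minimax prediction risk on the worst design is of order $\sigma^2q\log p/n$ (Raskutti et al. 2011). Subset selection attains this rate, but its choice of variables is sensitive to small changes in the data (Breiman 1996).

Correlation aggravates this sensitivity. The Lasso (Tibshirani 1996) may switch between nearly identical predictors, and the Elastic Net (Zou and Hastie 2005) responds by keeping them together. Stability selection (Meinshausen and Bühlmann 2010) votes over subsamples. Zhang et al. (2025) compare models through their column spaces, so that exchanging near-duplicates hardly counts as a change. Hu and Yang (2026) proposed SPPCSO, which adds to the $L_1$ penalty a quadratic term built from the principal components of an initially selected submatrix. They report stable selection in repeated experiments on highly correlated data. Their theory, however, assumes a restricted eigenvalue condition and a consistent initial Lasso.

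Can any method combine accurate prediction with stable selection under arbitrary correlation, perhaps by selecting extra variables? Xu et al. (2012) showed that algorithms which discard redundant features are not uniformly stable. That result does not cover methods which keep such features. Work on replicability (Impagliazzo et al. 2022; Bun et al. 2023; Hopkins et al. 2024) has found quadratic costs for returning *identical* outputs on two samples. Variable selection asks only that two models mostly agree. For orthogonal predictors, this weaker goal is compatible with the minimax rate.

We show that on the worst design, partial agreement costs nearly as much as identical outputs. Suppose the risk is at most $\sigma^2R/n$, and a share $t^2$ of the noise variance is redrawn. The minimax expected number of changed variables then lies between

$$c\,q\min\Big\{1,\frac{t\,q\log p}{\sqrt R\,\log^3M}\Big\}\qquad\text{and}\qquad 82\,q\min\Big\{1,\frac{t\,q\log p}{\sqrt R}\Big\}.\tag{2}$$

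This holds for rules of expected size at most $M$, provided $36q\log p\le R\le M$, $t\ge1/M$, $\log p\ge C\log^2M$ and $n\ge M^C$.

The lower bound is our main contribution. It applies to every rule, including SPPCSO with any data-driven tuning. We construct a design on which two selected models that mostly agree can be rounded, with high probability, to exactly the same subspace. Gaussian isoperimetry then limits how often this can happen. The upper bound adapts the correlated sampling approach of Bun et al. (2023).

Section 2 defines instability and introduces the selection operator. Section 3 bounds its error and its instability. Section 4 proves the lower bound for fixed and random designs, and Section 5 concludes.

## 2 Method

Throughout, $p\ge3$, $2\le q\le p$, $\mu=X\beta^*$, and $P_T$ is the orthogonal projection onto the span of the columns in $T$. The letters $c,C$ denote positive absolute constants. Rescaling columns changes none of our criteria, so every design below can be standardized. In the proofs we take $\sigma=1$.

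### 2.1 Selection rules and their instability

For $t\in(0,1]$, let

$$y=\mu+\sqrt{1-t^2}\,\eta+t\xi,\qquad y'=\mu+\sqrt{1-t^2}\,\eta+t\xi',\tag{3}$$

where $\eta,\xi,\xi'$ are independent $N(0,\sigma^2I_n)$ vectors. Both responses follow (1), and they are independent when $t=1$.

A *selection rule* is a measurable map from a response to a subset of $\{1,\dots,p\}$. It may depend on $X,q,\sigma,t$. It may also use a random seed shared by both runs, and further randomness drawn afresh in each run. Write $\hat S,\hat S'$ for its outputs on $y,y'$. The rule is *$R$-accurate* if

$$E\|(I-P_{\hat S})\mu\|^2\le\sigma^2R\qquad\text{whenever }\|\beta^*\|_0\le q.$$

The support of any estimator with prediction risk at most $\sigma^2R/n$ is $R$-accurate.

Following the subspace comparison of Zhang et al. (2025), define

$$\Delta(S,T)=\|P_S-P_T\|_F^2,\qquad I_t=\sup_{\|\beta^*\|_0\le q}E\,\Delta(\hat S,\hat S').$$

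Since $\operatorname{tr}(P_SP_T)\ge\operatorname{rank}X_{S\cap T}$, we have $\Delta(S,T)\le|S\triangle T|$. We prove upper bounds for $|\hat S\triangle\hat S'|$ and lower bounds for $\Delta$, so (2) holds for both measures.

### 2.2 The perturbed subset selection operator

Let the shared seed consist of independent standard Gumbel variables $G_T$, one for each set of size $q$. For a single parameter $\theta\ge1$, define

$$\hat S=\underset{|T|=q}{\operatorname{argmin}}\ \big\{\|y-P_Ty\|^2-2\sigma^2\theta G_T\big\},\tag{4}$$

and let $\hat\beta$ be a least squares fit on $\hat S$. Given $y$, the law of $\hat S$ is $\pi_y(T)\propto\exp\{\|P_Ty\|^2/(2\sigma^2\theta)\}$. The following coupling property is standard.

**Proposition 1.** *For the rule (4), $P(\hat S\ne\hat S'\mid y,y')\le\sum_T|\pi_y(T)-\pi_{y'}(T)|$.*

**Proof of Proposition 1.** Write $\pi=\pi_y$ and $\pi'=\pi_{y'}$. The rule minimizes $e^{-G_T}/\pi(T)$, and the variables $e^{-G_T}$ are standard exponential. Both runs therefore choose $T$ with probability

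$$\Big[\sum_U\max\Big\{\frac{\pi(U)}{\pi(T)},\frac{\pi'(U)}{\pi'(T)}\Big\}\Big]^{-1}\ge\frac{\min\{\pi(T),\pi'(T)\}}{\sum_U\max\{\pi(U),\pi'(U)\}}.$$

Put $v=\frac12\sum_T|\pi(T)-\pi'(T)|$. Summing over $T$ shows that the runs agree with probability at least $(1-v)/(1+v)\ge1-2v$. ∎

## 3 Error bound analysis and variable selection stability

We start with a version of the Maurey–Pisier rotation argument.

**Lemma 1.** *If $h$ is locally Lipschitz, then $E|h(y)-h(y')|\le\sqrt{\pi/2}\,t\sigma\,E\|\nabla h(y)\|$.*

**Proof of Lemma 1.** Define $\varphi\in(0,\pi/2]$ by $\cos\varphi=1-t^2$. Since $1-\cos\varphi\ge4\varphi^2/\pi^2$, we have $\varphi\le\pi t/2$. Put $y_a=\mu+\varepsilon\cos a+\tilde\varepsilon\sin a$, where $\tilde\varepsilon$ is an independent copy of $\varepsilon$. Then $(y_0,y_\varphi)$ has the law (3). For each $a$, the velocity $dy_a/da$ is standard normal and independent of $y_a$. Hence $E|dh(y_a)/da|=\sqrt{2/\pi}\,E\|\nabla h(y)\|$. Integrate over $[0,\varphi]$. ∎

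**Theorem 1.** *Let $X$ be any design, $R\ge36q\log p$ and $\theta=R/(32q\log p)$. Whenever $\|\beta^*\|_0\le q$, the rule (4) satisfies*

$$E\|X\hat\beta-\mu\|^2\le\sigma^2R,\qquad P(\hat S\ne\hat S')\le\frac{41\,t\,q\log p}{\sqrt R}.$$

*In particular, $E|\hat S\triangle\hat S'|\le82q\min\{1,tq\log p/\sqrt R\}$.*

**Proof of Theorem 1.** Put $H=q\log p$ and $\delta_T=P_Ty-\mu$. Let $S$ be a set of size $q$ containing the true support. The entropy of $\pi_y$ is at most $H$, so

$$\sum_T\pi_y(T)\|y-P_Ty\|^2\le\|y-P_Sy\|^2+2\theta H\le\|\varepsilon\|^2+2\theta H.$$

Substitute $y-P_Ty=\varepsilon-\delta_T$ and use $2\langle\varepsilon,\delta_T\rangle\le\frac12\|\delta_T\|^2+2\|P_{T\cup S}\varepsilon\|^2$. This gives

$$\sum_T\pi_y(T)\|\delta_T\|^2\le4\theta H+4\max_T\|P_{T\cup S}\varepsilon\|^2.$$

Since $E\exp(\|P_{T\cup S}\varepsilon\|^2/4)\le2^q$, the maximum has mean at most $4\log(2^qp^q)\le7H$. The risk is thus at most $(4\theta+28)H\le R$.

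Next,

$$\nabla\pi_y(T)=\theta^{-1}\pi_y(T)\Big(\delta_T-\sum_U\pi_y(U)\delta_U\Big).$$

By Cauchy–Schwarz and the risk bound, $\sum_TE\|\nabla\pi_y(T)\|\le\sqrt R/\theta=32H/\sqrt R$. Proposition 1 and Lemma 1 give the second claim, because $32\sqrt{\pi/2}<41$. The last claim follows from $|\hat S\triangle\hat S'|\le2q$. ∎

Without correlation, one can do much better.

**Proposition 2.** *If $X^TX=nI$ and $R\ge36q\log p$, some $R$-accurate rule has $E|\hat S|\le2q$ and $E|\hat S\triangle\hat S'|\le8tq\sqrt{q/R}$ whenever $\|\beta^*\|_0\le q$.*

**Proof of Proposition 2.** Put $z_j=X_j^Ty/\sqrt n$ and $\lambda^2=R/(9q)\ge4\log p$. Select $j$ when $|z_j|$ exceeds a shared threshold drawn uniformly from $[\lambda,2\lambda]$. The expected approximation error is at most $q(8\lambda^2+2)\le R$. Moreover,

$$E|\hat S|\le\sum_jP(|z_j|\ge\lambda)\le q+pe^{-\lambda^2/2}\le2q.$$

Let $h(z)$ be the probability that the threshold is below $|z|$. Then $E|\hat S\triangle\hat S'|=\sum_jE|h(z_j)-h(z_j')|$ and $|h'(z)|\le\lambda^{-1}1\{|z|\ge\lambda\}$. Lemma 1 bounds the sum by $\sqrt{\pi/2}\,t\cdot2q/\lambda\le8tq\sqrt{q/R}$. ∎

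## 4 Lower bound for all selection rules

Let $M$ satisfy the following conditions for a sufficiently large absolute constant $C$:

- **(C1)** $M\ge q\log p$.
- **(C2)** $\log p\ge C\log^2M$.
- **(C3)** $n\ge M^C$.

They allow the ultra-high-dimensional regime in which $\log p$ is a small power of $n$. By enlarging $C$, we may assume that $M$ exceeds any fixed constant. Set

$$k=\lfloor q/2\rfloor,\quad m=\lceil M^{40}\rceil,\quad r=\Big\lfloor\frac{\log p}{\log m}\Big\rfloor,\quad r'=\Big\lfloor\frac r{16\log_2M}\Big\rfloor,$$

$$d=kr',\quad\kappa=\lceil9\log_2M\rceil,\quad D=d2^\kappa,\quad\alpha=10^{-8}.$$

Then

$$r\ge16\log_2M,\qquad100\le d\le kr\le q\log p,\qquad d\ge\frac{c\,q\log p}{\log^2M}.\tag{5}$$

### 4.1 A family of signals

Index the standard basis of $\mathbb R^{2^\kappa}$ by sign patterns. For $v\in\mathbb R^\kappa$, define

$$f(v)=\min\{1,\kappa\min_i|v_i|\}\,e_{\operatorname{sign}(v)},$$

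with $f(v)=0$ if a coordinate of $v$ vanishes. The map $f$ is $\kappa$-Lipschitz. This is clear within a closed orthant. If $v_iv_i'<0$ for some $i$, then $\|f(v)-f(v')\|\le\kappa(|v_i|+|v_i'|)\le\kappa\|v-v'\|$.

For $x=(x_1,\dots,x_d)\in(\mathbb R^\kappa)^d$, put $F(x)=(f(x_1),\dots,f(x_d))\in\mathbb R^D$. From now on, $x$ is standard Gaussian.

**Lemma 2.** *If $W\subset\mathbb R^D$ is a fixed subspace of dimension at most $M^7$, then $P\{\operatorname{dist}(F(x),W)<\sqrt d/4\}\le e^{-d/8}$.*

**Proof of Lemma 2.** Let $\Pi$ project onto $W$. Call a coordinate $i$ light if $\|\Pi e_i\|^2\le1/(900d)$. At most $900M^8$ coordinates are not light.

In each block, the position of the nonzero entry is uniform over $2^\kappa\ge M^9$ values and independent of its magnitude. The magnitude equals 1 with probability at least $(1-0.8/\kappa)^\kappa\ge0.4$. So each block independently has an entry 1 at a light coordinate with probability at least $1/3$. By Hoeffding's inequality, at least $d/12$ blocks do so, except with probability $e^{-d/8}$.

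Let $v$ be the normalized sum of the corresponding basis vectors. Then $\langle v,F(x)\rangle\ge\sqrt{d/12}$ and $\|\Pi v\|\le1/30$. Since $\|F(x)\|\le\sqrt d$,

$$\operatorname{dist}(F(x),W)\ge\langle v,(I-\Pi)F(x)\rangle\ge\sqrt{d/12}-\sqrt d/30>\sqrt d/4.\qquad∎$$

Let $\bar F(x)$ be $F(x)$ with its entries rounded down to multiples of $1/\lceil M^5\rceil$. Divide the $d$ blocks into $k$ groups of $r'$ blocks. Let $\mathcal B\subset\mathbb R^D$ consist of the vectors that are supported on one group, have at most one nonzero entry per block, and take values on this grid in $[0,1]$. Every $\bar F(x)$ is a sum $b_1+\dots+b_k$ with $b_a\in\mathcal B$, and

$$|\mathcal B|\le kM^{15r'}\le M^{16r'}\le2^r.$$

### 4.2 Construction of the design

We say that a column *touches* the rows in which it is nonzero. The next lemma gives a matrix with few dependencies within any small set of columns, but with enough sparse kernel vectors to represent almost every $\bar F(x)$. Part (b) bounds the generalized Hamming weights of the kernel (Wei 1991). The counting is related to stopping sets (Di et al. 2002) and to even covers of random hypergraphs (Feige et al. 2006).

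**Lemma 3.** *There are matrices $A$ and $B$, with $rm$ and $D$ rows respectively and with the same number of columns, at most $p$. Each column of $A$ has exactly $r$ nonzero entries, all in $\{-1,1\}$, and the following hold.*

*(a) Any $u$ columns of $A$, with $1\le u\le M^8$, touch more than $ru/4$ rows.*

*(b) If $|U|\le M^8$, then $\dim\ker A_U\le|U|/(\alpha k)$.*

*(c) With probability at least $1-M^{-4}$ over $x$, some $v$ has $\|v\|_0\le q$, $Av=0$ and $Bv=\bar F(x)$.*

**Proof of Lemma 3.** Arrange the rows of $A$ in $r$ layers of $m$ symbols. A *candidate* consists of a sign and one symbol per layer. Its column carries that sign in the $r$ corresponding rows. Keep each of the $2m^r$ candidates independently with probability

$$\rho=k\,(144/(mk))^{r/2}.$$

Give each positive candidate an independent uniform element of $\mathcal B$ as its $B$-column, and give each negative candidate the zero vector. The expected number of kept candidates is $N=2k(144m/k)^{r/2}\le m^r/10\le p/10$. Hence at most $p$ are kept, with probability at least $9/10$.

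*Part (a).* If $u$ columns touch at most $ru/4$ rows, then at least $3ru/4$ of their $ru$ symbols repeat an earlier symbol in the same layer. The expected number of such sets is at most

$$N^u2^{ru}(u/m)^{3ru/4}\le(48u^{3/4}m^{-1/4})^{ru}\le10^{-u}.$$

Thus (a) fails with probability at most $1/9$.

*Part (b).* Call a nonempty set $U$ *closed* if no row is touched by exactly one of its columns. Link two columns of $U$ when they are the only columns of $U$ touching some row. We first show that every closed set of size $u\le M^8$ has a linked component with more than $\alpha k$ columns.

Consider a closed set whose components have sizes $u_1,u_2,\dots\le\alpha k$. It can be listed component by component in at least $\prod_iu_i!$ ways. In each layer of such a list, no symbol occurs once, and a symbol occurring exactly twice occurs within one component.

We bound the probability $\psi$ of this pattern for $u$ independent uniform symbols. There are at most $2^u$ choices for the set $J$ of positions whose symbol occurs at least three times. At least $2|J|/3$ positions of $J$ repeat an earlier one. Since $m\ge64u^4$, this has probability at most $2^{|J|}(u/m)^{2|J|/3}\le m^{-|J|/2}$. If $2j$ positions of component $i$ lie outside $J$, they can be paired with equal symbols with probability at most $(u_i/m)^j$. These events involve disjoint positions, so

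$$\psi\le2^u\prod_i(u_i/m)^{u_i/2}.$$

Using $u_i!\ge(u_i/e)^{u_i}$ and $r\ge4$, the expected number of closed sets with these component sizes is at most

$$\frac{N^u\psi^r}{\prod_iu_i!}\le\prod_i\Big[\frac{2ek}{u_i}\Big(\frac{576u_i}k\Big)^{r/2}\Big]^{u_i}\le(2e\cdot576^2\alpha)^u\le20^{-u}.$$

There are at most $2^u$ sequences of sizes. The claim therefore fails with probability at most $1/9$.

Given the claim, (b) follows by induction on $|U|$. If $\ker A_U\ne0$, let $U'$ be the union of the supports of its vectors. Then $U'$ is closed, so it has a component $K$ with $|K|>\alpha k$. The entries of a kernel vector have constant absolute value on $K$. One linear condition thus makes the vector vanish on all of $K$, and $\dim\ker A_U\le1+\dim\ker A_{U'\setminus K}$.

*Part (c).* Fix $b_1,\dots,b_k\in\mathcal B$. Generate a random *configuration* with $k$ positive and $k$ negative slots as follows. In each layer independently, give the positive slots a uniform sequence of $k$ distinct symbols. Give the negative slots the same symbols in uniform random order. This yields $2k$ distinct candidates whose $A$-columns sum to zero.

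Join two slots by an edge for each layer in which they share a symbol. The resulting multigraph has $rk$ edges. It is connected with probability at least $1/k$, since this is the probability that the first two layers form one cycle. Let $\mathcal G,\mathcal G'$ be independent configurations conditioned on connectivity.

A configuration *succeeds* if all its candidates are kept and the $a$-th positive one has $B$-column $b_a$ for every $a$. Define

$$\Xi=\rho^{-2k}|\mathcal B|^k\,P(\mathcal G\text{ succeeds}\mid A,B).$$

Then $E\Xi=1$. With $\Lambda=2^r/\rho$,

$$\operatorname{Var}\Xi\le E\Lambda^{|\mathcal G\cap\mathcal G'|}-1\le\max_{\mathcal G}\sum_{\emptyset\ne T\subset\mathcal G}\Lambda^{|T|}P(T\subset\mathcal G').$$

Let $|T|=j$, and let $T$ contain $o_\ell$ edges of layer $\ell$. The number of edges leaving $T$ is $\partial T=\sum_\ell(j-2o_\ell)$. There are at most $k^j$ assignments of $T$ to slots of $\mathcal G'$. In layer $\ell$, an assignment prescribes $o_\ell$ values of the permutation and $j-o_\ell$ symbols. Conditioning costs a factor of at most $k$, and falling factorials satisfy $(a)_i\ge(a/e)^i$. Therefore

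$$P(T\subset\mathcal G')\le k^{j+1}\prod_\ell\frac1{(k)_{o_\ell}(m)_{j-o_\ell}}\le k^{j+1}e^{rj}(mk)^{-rj/2}(k/m)^{\partial T/2}.$$

Since $2e/12<1/2$, this gives $\Lambda^jP(T\subset\mathcal G')\le k2^{-rj}(k/m)^{\partial T/2}$.

In a connected graph, a nonempty proper vertex set has a nonempty edge boundary, which determines it up to complementation. Separating the term $T=\mathcal G$ and using (5),

$$\operatorname{Var}\Xi\le k\Big[2^{-2kr}+2\sum_{i\ge1}\big(rk\sqrt{k/m}\big)^i\Big]\le M^{-10}.$$

Thus $P(\Xi=0)\le M^{-10}$. If $\Xi>0$, the indicator $v$ of a successful configuration has $\|v\|_0=2k\le q$, $Av=0$ and $Bv=\sum_ab_a$. Averaging over $x$ and applying Markov's inequality, (c) fails with probability less than $1/10$.

The four failure probabilities sum to less than one. ∎

Let $s_*$ be the smallest nonzero singular value among all column submatrices of $A$, and put $\nu=\min\{1,s_*\}/(1+\|B\|_{\rm op})$. Our design is

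$$X=\begin{pmatrix}A\\ \nu B\\ 0\end{pmatrix}.\tag{6}$$

Since $rm+D\le M^{42}$, the zero block can bring the number of rows to $n$. Repeat columns to bring their number to $p$. Replacing a selected copy by its original preserves the span and does not enlarge the model, so we ignore the copies.

### 4.3 From partial agreement to exact agreement

The next lemma is the key step. Its construction resembles the self-sufficient closure of Hrushovski (1993), and the monotonicity argument is that of Topkis (1978).

**Lemma 4.** *For the design (6), let $w$ be uniform on $[0,w_0]$, where $w_0=\alpha kr/8$. One can assign to every set $U$ with $|U|\le M^5$ a subspace $W_w(U)\subset\mathbb R^D$ such that:*

*(i) $\dim W_w(U)\le M^7$;*

*(ii) $\operatorname{dist}(b,W_w(U))\le\sqrt2\,\|(I-P_U)(0,b,0)\|$ for all $b\in\mathbb R^D$;*

*(iii) $P_w\{W_w(U)\ne W_w(U')\}\le16\,\Delta(U,U')/(\alpha k)$.*

**Proof of Lemma 4.** For a set $Z$ of rows of $A$, let $\mathcal N(Z)$ be the space of vectors in $\ker A$ supported on columns that touch only rows of $Z$. We have $\mathcal N(Z\cap Z')=\mathcal N(Z)\cap\mathcal N(Z')$ and $\mathcal N(Z\cup Z')\supset\mathcal N(Z)+\mathcal N(Z')$. Hence $\dim\mathcal N$ is supermodular.

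If $|Z|\le M^7$, Lemma 3(a) shows that at most $4|Z|/r$ columns touch only rows of $Z$. Together with Lemma 3(b), this gives

$$\dim\mathcal N(Z)\le\min\{M^7,\ |Z|/(2w_0)\}.\tag{7}$$

For a row set $Y$ with $|Y|\le2M^6$, maximize

$$\Psi_Y(Z)=w\dim\mathcal N(Z)-|Z\setminus Y|$$

over $|Z|\le M^7$, and call the maximum $g_Y(w)$. It is nonnegative, since $\Psi_Y(\emptyset)=0$. By (7), every maximizer has $|Z\setminus Y|\le|Z|/2$, so $|Z|\le2|Y|$. In particular, the unions used below have at most $M^7$ rows.

Let $Y\subset Y'$, with respective maximizers $Z$ and $Z'$. Supermodularity and the inequality

$$|(Z\cap Z')\setminus Y|+|(Z\cup Z')\setminus Y'|\le|Z\setminus Y|+|Z'\setminus Y'|$$

give $\Psi_Y(Z\cap Z')+\Psi_{Y'}(Z\cup Z')\ge\Psi_Y(Z)+\Psi_{Y'}(Z')$. So $Z\cup Z'$ maximizes $\Psi_{Y'}$. It follows that each $Y$ has a largest maximizer $Z_w(Y)$, and that $Z_w(Y)\subset Z_w(Y')$. Also $Y\subset Z_w(Y)$, because adding rows of $Y$ cannot decrease $\Psi_Y$.

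Write $\mathcal N_w(Y)=\mathcal N(Z_w(Y))$. The function $g_Y$ is convex and piecewise linear. It vanishes at 0 and has derivative $\dim\mathcal N_w(Y)$ almost everywhere. Hence, for $Y\subset Y'$,

$$\int_0^{w_0}\big[\dim\mathcal N_w(Y')-\dim\mathcal N_w(Y)\big]\,dw=g_{Y'}(w_0)-g_Y(w_0)\le|Y'\setminus Y|.$$

The two spaces are nested, so the integrand is at least 1 whenever they differ. For arbitrary $Y,Y'$ of size at most $M^6$, compare each with $Y\cup Y'$ to obtain

$$P_w\{\mathcal N_w(Y)\ne\mathcal N_w(Y')\}\le|Y\triangle Y'|/w_0.\tag{8}$$

Let $Y(U)$ be the set of rows of $A$ touched by $U$, so $|Y(U)|\le M^6$. Define $W_w(U)=B\,\mathcal N_w(Y(U))$. Then (i) follows from (7).

For (ii), take any $v$ supported on $U$. Write $v=v_0+v_1$, with $v_0\in\ker A_U$ and $v_1\perp\ker A_U$. Then $Bv_0\in W_w(U)$ and $\nu\|Bv_1\|\le s_*\|v_1\|\le\|Av\|$. Thus

$$\operatorname{dist}(b,W_w(U))\le\|b-\nu Bv\|+\|Av\|\le\sqrt2\,\|(0,b,0)-Xv\|.$$

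Minimizing over $v$ proves (ii).

For (iii), note that every column of $X$ has squared norm at most $2r$. If $i\in Y(U)\setminus Y(U')$, then $\|P_Ue_i\|^2\ge1/(2r)$ and $P_{U'}e_i=0$. The same holds with $U$ and $U'$ exchanged. So $|Y(U)\triangle Y(U')|\le2r\Delta(U,U')$, and (8) gives (iii). ∎

### 4.4 Main result

**Theorem 2.** *Assume (C1)–(C3). There is an $n\times p$ design with the following property. Let $q\log p\le R\le M$ and $1/M\le t\le1$. Every $R$-accurate selection rule with $\sup_{\|\beta^*\|_0\le q}E|\hat S|\le M$ satisfies*

$$I_t\ge c\,q\min\Big\{1,\frac{t\,q\log p}{\sqrt R\,\log^3M}\Big\}.$$

**Proof of Theorem 2.** Use the design (6), and add an independent $w$ from Lemma 4 to the shared seed. Define $\hat W=W_w(\hat S)$ if $|\hat S|\le M^5$, and $\hat W=\{0\}$ otherwise. Define $\hat W'$ likewise. Put

$$\tau=100\sqrt{R/d},\qquad\mu(x)=(0,\tau F(x),0),\qquad\bar\mu(x)=(0,\tau\bar F(x),0).$$

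*Step 1: reduction to $\hat W$.* By Lemma 3(c), $\bar\mu(x)$ is a $q$-sparse signal except with probability $M^{-4}$. For such a signal, $P(|\hat S|>M^5)\le M^{-4}$. Lemma 4 and Markov's inequality then give

$$P(\hat W\ne\hat W')\le\frac{16I_t}{\alpha k}+2M^{-4},\qquad P\{\operatorname{dist}(\tau\bar F(x),\hat W)>20\sqrt R\}\le\frac1{200}+M^{-4}.$$

Replacing $\bar\mu(x)$ by $\mu(x)$ changes the law of $(y,y')$ in total variation by at most $\|\mu(x)-\bar\mu(x)\|\le100\sqrt R/M^5\le M^{-4}$. From now on, draw $x$ at random and use the mean $\mu(x)$. Since $\tau\sqrt d/4=25\sqrt R$, we obtain

$$P(\hat W\ne\hat W')\le\frac{16I_t}{\alpha k}+4M^{-4},\qquad P\{\operatorname{dist}(F(x),\hat W)\ge\sqrt d/4\}\le\frac1{100}.\tag{9}$$

With probability at least $1/2$ over the shared seed, the second event has conditional probability at most $1/50$. Fix such a seed in Steps 2–4. Then $\hat W$ has finitely many possible values.

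*Step 2: separated cells.* Let $g=(x,\eta)$, and let $\gamma$ be its standard Gaussian law. The map $z(g)=\mu(x)+\sqrt{1-t^2}\,\eta$ is $2\tau\kappa$-Lipschitz. Given $g$, the subspaces $\hat W,\hat W'$ are independent, with a common law $Q_z$ that depends only on $z=z(g)$. Since $y=z+t\xi$,

$$|Q_z(W)-Q_{z'}(W)|\le0.4\,\|z-z'\|/t.$$

Define the cell $E_W=\{g:Q_{z(g)}(W)\ge0.9\}$, and put

$$h=\min\{t/(4\tau\kappa),\,d^{-1/2}\}.$$

On the $h$-neighborhood $E_W^h$ of $E_W$, we have $Q_{z(g)}(W)\ge0.7$. These neighborhoods are therefore pairwise disjoint.

Let $p_0=1-\sum_W\gamma(E_W)$ be the mass outside all cells. There $\sum_WQ_z(W)^2\le0.9$. So the two runs disagree with probability at least $p_0/10$.

*Step 3: large cells have little mass.* Call $W$ large if $\gamma(E_W)>e^{-d/16}$. There are at most $e^{d/16}$ large values. Let $p_1$ be the total mass of their cells. By Lemma 2 and Lemma 4(i), $F(x)$ lies at distance less than $\sqrt d/4$ from some large $W$ with probability at most $e^{-d/16}\le1/100$. Hence

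$$0.9\,p_1\le P(\hat W\text{ is large})\le\tfrac1{50}+\tfrac1{100},$$

and $p_1\le1/30$.

*Step 4: the other cells expand.* Suppose $W$ is not large and $\gamma(E_W)=\Phi(-a)>0$, where $\Phi$ is the standard normal distribution function. Since $\Phi(-a)\ge e^{-a^2}/4$ and $d\ge100$, we have $a\ge\sqrt d/5\ge2h$.

The Gaussian isoperimetric inequality (Borell 1975) states that $\gamma(E^h)\ge\Phi(\Phi^{-1}(\gamma(E))+h)$ for every Borel set $E$. Also $(\log\Phi)'(u)\ge-u$ for $u<0$. Therefore

$$\gamma(E_W^h)\ge e^{ah/2}\gamma(E_W)\ge(1+\delta/10)\,\gamma(E_W),\qquad\delta:=h\sqrt d\le1.$$

Summing over the disjoint neighborhoods gives

$$1\ge(1-p_0)+\frac\delta{10}(1-p_0-p_1).$$

With $p_1\le1/30$, this implies $p_0\ge\delta/12$.

*Step 5: conclusion.* Averaging over the seed gives $P(\hat W\ne\hat W')\ge\delta/240$, where

$$\delta=\min\Big\{1,\frac{td}{400\kappa\sqrt R}\Big\}\ge M^{-2}.$$

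By (9), $I_t\ge\alpha k\delta/7680$. The theorem follows from (5), $k\ge q/3$ and $\kappa\le14\log M$. ∎

Theorems 1 and 2 together prove (2). To see what they say, take $M=(q\log p)^3$ and assume (C2) and (C3).

- **At the minimax rate.** Let $R=O(q\log p)$, with $q\log p$ large. Redrawing a share of order $\log^6(q\log p)/(q\log p)$ of the noise variance already changes order $q$ variables, for some sparse signal.
- **On a fresh response.** Changing at most $\epsilon q$ variables on average, for a fixed small $\epsilon$, requires $R\gtrsim(q\log p)^2/\log^6(q\log p)$. Theorem 1 achieves it with $R=(82q\log p/\epsilon)^2$. For orthogonal predictors, Proposition 2 needs only $R=\max\{36q\log p,\,64q/\epsilon^2\}$.

The lower bound also holds when the predictors are redrawn, as they usually are in simulation studies.

**Corollary 1.** *Assume (C1)–(C3) with a larger absolute constant $C$, and let $q\log p\le R\le M$. There is a correlation matrix $\Sigma$ with the following property. Let the $n$ design rows be independent $N(0,\Sigma)$ vectors, and run a rule that knows $\Sigma$ on two independent data sets with a shared seed. Suppose that, whenever $\|\beta^*\|_0\le q$,*

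$$E|\hat S|\le M,\qquad E\min_{\operatorname{supp}v\subset\hat S}(v-\beta^*)^T\Sigma(v-\beta^*)\le\sigma^2R/n.$$

*Then $\sup_{\|\beta^*\|_0\le q}E|\hat S\triangle\hat S'|\ge c\,q\min\{1,\,q\log p/(\sqrt R\log^3M)\}$.*

**Proof of Corollary 1.** Let $X_0$ be the design of Theorem 2 for the parameter $4M$, with unit columns and the smallest permitted number $n_0$ of rows. Put $\Sigma=X_0^TX_0$. Since $n$ exceeds a large multiple of $n_0$, a standard Gaussian $n\times n_0$ matrix $\Gamma$ satisfies $\|\Gamma\|_{\rm op}^2\le2n$ with probability at least $1/2$.

Given a fixed-design response $y_0=X_0b+\varepsilon_0$, draw $\Gamma$ conditioned on this event, and draw $\varepsilon_1\sim N(0,I_n)$. Both are drawn afresh in each run. Apply the rule to the design $\Gamma X_0$ and the response

$$\Gamma y_0/\sqrt{2n}+(I-\Gamma\Gamma^T/(2n))^{1/2}\varepsilon_1.$$

These data follow the random-design model with $\beta^*=b/\sqrt{2n}$, conditioned on the event above. The resulting rule for $X_0$ is thus $4R$-accurate and has expected size at most $2M$. Its expected symmetric difference is at most four times that of the original rule. Apply Theorem 2 with $t=1$. ∎

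## 5 Conclusion

Under (C1)–(C3), and in the stated ranges of $R$ and $t$, we have determined the worst-case trade-off between prediction risk and selection stability up to a factor $\log^3M$. On the design (6), no penalty, screening step or resampling scheme of expected size at most $M$ escapes this trade-off. Comparing column spaces instead of variable lists does not remove it. Methods such as SPPCSO therefore need assumptions on the design or the signal to guarantee stable selection at the minimax rate.

The results have three limitations. The hard design is obtained by a probabilistic argument and has nearly singular submatrices, so it says nothing against good performance on autoregressive or grouped designs. The rule (4) requires exhaustive search and knowledge of $q$ and $\sigma$. Finally, we have not closed the logarithmic gap, and (C2) excludes $p$ polynomial in $q$.
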